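# Revisiting Meta-Reweighting with Shifted Kernels: A Mirror Law and Tight Limits on Noise Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-reweighting uses a small clean subset to suppress mislabeled training examples. Zhang, Holtz, Mishne and Cloninger (2025) analyze it for tangent kernels that are negative between classes. They extend the analysis to shifted kernels by assuming that the mean clean-subset residual stays negligible. We show that this assumption cannot be removed, and we determine what happens without it. The governing quantity is $\Delta$, the difference between the fractions of the training set that are correctly labeled positive and correctly labeled negative.

(i) When the shift dominates, as it does for their architecture on high-dimensional unit inputs, the weights obey a *mirror law*: the algorithm treats as positive as many examples as carry a negative label. Up to a small error, a fraction $\Delta$ of the weights is then wrong on every dataset, and this bound is attained on separated data. (ii) For two tight clusters with kernel correlation $q\in(0,1)$, filtering persists exactly when the ratio of clean class sizes is at most $2/(1+q^2)$. (iii) On some separated distributions, meta-reweighting first identifies every noisy label and then fits the clean subset with test error arbitrarily close to $\Delta$. This error can approach one, while unweighted training reaches zero test error.

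## 1 Introduction

Over-parameterized networks can fit incorrect labels, so learning from imperfect annotations requires deciding which examples to trust. Meta-reweighting leaves this decision to a small clean subset. It raises the weight of an example whenever a gradient step on that example would lower the clean loss (Ren et al., 2018; Shu et al., 2019). The same procedure is used against class imbalance, with a clean subset that is balanced by design.

Zhang et al. (2025), henceforth ZHMC, study this procedure in the neural tangent kernel (NTK) regime. Their Theorem 1 describes an early phase, in which clean weights reach one and noisy weights reach zero. A filtering phase follows and lasts until the clean-subset residual is $O(\eta+\widetilde d^{-1/4})$, where $\eta$ is the learning rate and $\widetilde d$ is the width.

That theorem requires the kernel to be positive within classes and negative between them. Their Assumption 4 allows these signs to hold after subtracting a constant, provided that the mean clean-subset residual remains $O(\widetilde d^{-1/4})$ during training. The extension matters because, on unit inputs, the limiting kernel of their network is positive everywhere. Its proviso, however, is a hypothesis about the trajectory being analyzed. The natural improvement would be to derive it from separation of the data.

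In this work, we show that this improvement is impossible. A positive kernel pushes the retained examples toward the class balance of the clean subset. The algorithm obtains that balance by reversing its decisions on part of the larger class, where it discards the clean examples and trains on the noisy ones. Unequal noise rates cause this even when the true classes are balanced. Related work is discussed in Appendix A. Our contributions are as follows.

- **A tight lower bound.** For a dominant shift, we identify which weights are reversed and when. We prove a lower bound on their number for all datasets and a matching upper bound for separated ones (Theorem 1).
- **A sharp threshold.** For clustered data and any positive between-class similarity, we find the exact imbalance that filtering tolerates (Theorem 2).
- **A separation from unweighted training.** We describe the later trajectory by a linear program (Proposition 1) and use it to turn the reversed weights into test errors (Theorem 3).

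### 1.1 Notations

Inputs are unit vectors in $\mathbb R^d$. The training set is $\{(x_i,y_i)\}_{i=1}^n$, with observed labels $y_i\in\{\pm1\}$ and true labels $y_i^*$. The *class* of a sample is its true label. The clean subset $\{(x_j^v,y_j^v)\}_{j=1}^m$ is correctly labeled and balanced, meaning $\sum_jy_j^v=0$. For a predictor $f$, we write $r_i=y_i-f(x_i)$ and $r_j^v=y_j^v-f(x_j^v)$. The clean loss is $V=\frac1{2m}\sum_j(r_j^v)^2$.

The ideal weights are $w_i^*=\mathbf 1\{y_i=y_i^*\}$. Let $c_\pm$ be the fraction of training samples with $y_i=y_i^*=\pm1$. We name the classes so that $\Delta:=c_+-c_-\ge0$. Let $\pi_+$ be the fraction with $y_i^*=+1$, and let $\nu$ be the fraction with $y_i=-1$. Both count the noisy samples of class $+1$, so
$$\pi_+-\nu=\Delta.\tag{1}$$

## 2 Background and Meta Reweighting Framework

We use the algorithm of ZHMC, with losses $l_i(\theta)=\frac12(f_\theta(x_i)-y_i)^2$ and initial weights $w_0^i=\frac12$.

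**Pseudo update step.** At iteration $t$, set
$$\widehat\theta_{t+1}(w)=\theta_t-\eta\sum_iw^i\nabla l_i(\theta_t),$$
and let $\mathcal L_{\rm val}(w)$ be the clean loss at $\widehat\theta_{t+1}(w)$.

**Reweighting parameter update.** With $\alpha=\beta/\eta$ for an arbitrary fixed $\beta>0$,
$$w_{t+1}=\operatorname{clip}_{[0,1]}\big(w_t-\alpha\nabla\mathcal L_{\rm val}(w_t)\big).$$

**Classifier parameter update.** Set $\theta_{t+1}=\widehat\theta_{t+1}(w_{t+1})$.

## 3 Theoretical Analysis

We also keep the network of ZHMC. It has $L\ge1$ hidden layers of width $\widetilde d$:
$$x^0=x,\qquad x^{l+1}=\sigma\big(A^lx^l/\sqrt{d_l}+b^l\big)\quad(l<L),\qquad f_\theta(x)=A^Lx^L/\sqrt{\widetilde d}+b^L.$$
Here $d_0=d$ and $d_l=\widetilde d$ otherwise. Hidden parameters start as independent standard Gaussians, and $A^L,b^L$ start at zero. All layers are trained.

**Assumption 1.** The activation $\sigma$ is nonconstant, differentiable and $\Lambda$-Lipschitz, and its derivative is Lipschitz.

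This assumption is in force throughout. We say that a statement holds *in the NTK limit* if, for every $\delta>0$, it holds with probability at least $1-\delta$ over the initialization whenever $\eta\le\widetilde\eta$ and $\widetilde d\ge D$. The thresholds $\widetilde\eta$ and $D$ may depend on $\delta$, the data and all other fixed parameters. Our theorems therefore concern the exact discrete algorithm at finite width.

**Lemma 1.** The tangent kernel at initialization converges in probability, as $\widetilde d\to\infty$, to a kernel $K$ with the following properties.

1. $K(x,x')\ge1$, and $K$ is a continuous, strictly increasing function of $\langle x,x'\rangle$.
2. There is $\mu\ge1$ such that $|K-\mu|\le\Lambda^{2L}/d$ everywhere.
3. There is $c_\sigma>0$ such that $d\,[K(x,x)-K(x,x')]\to c_\sigma(1-\langle x,x'\rangle)$ as $d\to\infty$ with $\langle x,x'\rangle$ fixed.

By part 1, only the shifted form of separation can hold on unit inputs. We state it without any hypothesis on the trajectory, and we invoke it only where indicated.

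**Assumption 2.** There are $\mu_0$ and $\gamma>0$ such that $K(x,x')>\mu_0+\gamma$ for data points of the same class, and $K(x,x')<\mu_0-\gamma$ otherwise.

### 3.1 Learning Dynamics

Suppose that $|K-\mu|\le\Gamma$ on the data, with $\mu,\Gamma>0$, and put $\rho=\Gamma/\mu$. For a 1-Lipschitz activation, Lemma 1 gives $\rho\le1/d$ at every depth. Rank the training samples by their initial scores
$$h_i=\frac1{m\Gamma}\sum_jK(x_i,x_j^v)\,y_j^v\in[-1,1].$$
Fix a tolerance $\xi$.

- Sample $i$ is *low* if at least $(\nu+\xi)n$ samples have $h_l\ge h_i+\xi$.
- Sample $i$ is *high* if at least $(1-\nu+\xi)n$ samples have $h_l\le h_i-\xi$.

Up to the tolerance, the high samples are the top $\nu n$ and the low samples are the rest. If every interval of length $\xi$ contains $O(\xi n)$ scores, only $O(\xi n)$ samples are neither.

**Theorem 1 (Mirror law).** Let $16\rho\le\xi\le1$, and set
$$T_2=\frac{4\rho^2}{\xi\,\Gamma n\eta},\qquad T_3=\frac{\xi}{32\,\Gamma n\eta}.$$
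The following hold in the NTK limit.

1. *(Early phase)* Under Assumption 2, $w_{T_1}=w^*$ at $T_1=\lceil(\beta\gamma)^{-1}\rceil$.
2. *(Mirror phase)* For every dataset and every $T_2\le t\le T_3$,
$$w_t^i=\mathbf 1\{y_i=+1\}\ \text{ on high samples},\qquad w_t^i=\mathbf 1\{y_i=-1\}\ \text{ on low samples}.$$
Up to step $T_2$, the clean loss is at least $\frac12-11\rho^2/\xi$.
3. *(Number of errors)* For every dataset, the average of $\frac1n\|w_t-w^*\|_1$ over $T_2\le t\le T_3$ is at least $\Delta-\xi$. If Assumption 2 holds and $\Delta\ge\xi$, this average is at most $\Delta+\xi$.

Under Assumption 2 the ranking is perfect, with the positive class in the top $\pi_+n$ positions. The algorithm nevertheless moves its cut to position $\nu n$. By (1), this leaves $\Delta n$ positive-class samples on the wrong side. Among them, up to the tolerance, clean samples have weight zero and noisy samples have weight one.

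For fixed $\xi$, the reversal is complete when the clean loss has fallen by only $O(d^{-2})$ from its initial value $\frac12$. None of the bounds improves with $m$ or with the width.

The proof compares the algorithm with a continuous system in the time $s=n\eta t$.

**Definition 1.** Fix a finite set of inputs containing the data, and sample masses $\omega_i>0$ that sum to one. By default, $\omega_i=1/n$. A *flow* consists of predictions $f(x,s)$, Lipschitz in $s\in[0,S]$ and zero at $s=0$, and measurable weights $w(s)\in[0,1]^n$. For almost every $s$, they satisfy
$$\dot f(x)=\sum_i\omega_iw_ir_iK(x,x_i),\qquad w_i=\begin{cases}1,&r_ig_i>0,\\0,&r_ig_i<0,\end{cases}\qquad g_i:=\frac1m\sum_jK(x_i,x_j^v)r_j^v.\tag{2}$$

Flows need not be unique, so we prove our estimates for all of them.

Let $\bar f$ be the mean prediction on the clean subset. Every score $g_i$ contains the common term $-\mu\bar f$. When the retained labels are mostly positive, $\bar f$ rises and all scores fall together. Their order hardly changes, so the cut moves through the ranking until the retained labels balance.

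We show that $|\bar f|\le\rho$ automatically. A plot of the mean residual can therefore look negligible while the filter is being reversed, since the relevant comparison is between $\mu\bar f$ and $\Gamma$.

### 3.2 Clustered Data with an Arbitrary Shift

The failure does not require a dominant shift. Fix distinct unit vectors $z_+,z_-$, and let
$$q=K(z_+,z_-)/K(z_+,z_+)\in(0,1).$$
A dataset is *$\zeta$-clustered* if every training and clean input of class $\pm1$ lies within distance $\zeta$ of $z_\pm$. For small $\zeta$, Assumption 2 holds and $w_{T_1}=w^*$.

**Theorem 2 (Sharp threshold).** Fix $c_+\ge c_->0$. The following hold in the NTK limit.

1. Suppose $c_+/c_-\le2/(1+q^2)$. For every $\varepsilon>0$ there is $\zeta>0$ such that, on every $\zeta$-clustered dataset, $w_t=w^*$ from step $T_1$ until $\|r^v\|_\infty\le\varepsilon$.
2. Suppose $c_+/c_->2/(1+q^2)$. There are $\zeta,\vartheta_0>0$, independent of $n$ and $m$, such that every $\zeta$-clustered dataset has a step $t>T_1$ with $\frac1n\|w_t-w^*\|_1\ge\vartheta_0$. This step occurs before any $|r_j^v|$ falls below $\vartheta_0$.

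In case 2, suppose also that $n>1/\vartheta_0$. Place all inputs at their centers, except for one noisy sample of class $+1$, which is moved slightly along a great circle toward $z_-$. That sample regains weight one before any $|r_j^v|$ falls below $\vartheta_0$.

Thus a clean imbalance of two to one defeats filtering for every $q>0$. For exact clusters at the threshold, we may take $\rho=(1-q)/(1+q)$, and then $\Delta\ge c_-\rho$ although no weight is wrong. The slack $16\rho$ in the lower bound of Theorem 1 is therefore optimal up to a constant factor.

## 4 Revisiting the Comparison with Unweighted Training

Theorem 1 covers an initial portion of the time scale $1/\Gamma$ on which labels are fitted. The next result covers any bounded horizon on that scale. Multiplying the kernel by a positive constant only rescales time in (2), so we normalize its nonconstant part.

**Proposition 1.** Fix the labeled points. Let $K_k=\mu_k+G_k$, where $\mu_k\to\infty$ and $G_k\to G$, and let the masses converge to positive limits $\omega_i$. Every sequence of corresponding flows on $[0,S]$ has a subsequence along which $f$ converges uniformly and $w$ converges weakly in $L^2$.

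Put $\widetilde g_i=\frac1m\sum_jG(x_i,x_j^v)r_j^v$. For almost every $s$, the limit satisfies
$$\dot f(x)=\sum_i\omega_iw_ir_i\Big(G(x,x_i)-\frac1m\sum_jG(x_j^v,x_i)\Big),\tag{3}$$
$$w(s)\in\operatorname*{arg\,max}_{w\in[0,1]^n}\Big\{\sum_i\omega_iw_ir_i\widetilde g_i\ :\ \sum_i\omega_iw_ir_i=0\Big\}.\tag{4}$$
Moreover, there is a threshold $\tau(s)$ such that $w_i=1$ if $r_i(\widetilde g_i-\tau)>0$, and $w_i=0$ if $r_i(\widetilde g_i-\tau)<0$.

The balance constraint in (4) persists as training proceeds. We use it to make the network learn the mirrored labels. In the next theorem, $\pi_\pm$, $c_\pm$ and $\Delta$ denote population quantities.

**Theorem 3 (Test error).** Fix class probabilities $\pi_\pm>0$ and flip rates $p_\pm\in(0,\frac12)$. Put $c_\pm=\pi_\pm(1-p_\pm)$, and suppose $\Delta=c_+-c_->0$. For every even $m\ge2$ and all $S,\varepsilon>0$, there are constants $c,d_*>0$ and a finitely supported distribution on a unit sphere, with these class probabilities, that have the following property.

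Embed the distribution in $\mathbb R^d$ for any $d\ge d_*$, and take any balanced clean subset of size $m$ from its support. Draw $n$ independent training samples, and flip their labels independently at the rates $p_\pm$. With probability tending to one as $n\to\infty$, the following hold in the NTK limit.

1. Assumption 2 holds on the whole support, and $w_{T_1}=w^*$.
2. At every support point and every step with $s:=c\,n\eta t/d\le S$,
$$\big|f_{\theta_t}(x)-(1-e^{-s})\,\widehat y(x)\big|\le\varepsilon.$$
Here $\widehat y$ is a fixed function that equals $-y^*$ on a set of probability at least $\Delta-\varepsilon$. It equals $y^*$ on a set of probability at least $1-\Delta-\varepsilon$ that contains the clean subset.
3. The same network, trained on the same noisy sample with all weights equal to one, reaches zero test error.

The test error of meta-reweighting is thus within $\varepsilon$ of $\Delta$ whenever $1-e^{-s}>\varepsilon$ and $s\le S$. Meanwhile the clean loss tracks $\frac12e^{-2s}$ and gives no indication of the failure.

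For balanced classes with flip rates of 10% and 40%, we have $\Delta=15\%$. For class probabilities $0.9$ and $0.1$ with 1% symmetric noise, we have $\Delta=79.2\%$. In both cases the rule $x\mapsto\operatorname{sign}\sum_jK(x,x_j^v)y_j^v$, which uses the clean subset alone, makes no errors.

**Remarks on the surrogate.** The reversal is caused by feedback from the residuals into the weight update. Suppose the kernel is fixed and residuals are replaced by labels in that update. The direction is then proportional to $y_ih_i$ at all times, so under Assumption 2 the weights stay at $w^*$. The label-signed surrogate of ZHMC makes a replacement of this kind. Our results suggest that it helps for a reason beyond computational cost.

## 5 Conclusions

Separation after a kernel shift guarantees the early phase of meta-reweighting, but it does not guarantee a filtering phase. For tight clusters, filtering survives exactly up to the clean imbalance $2/(1+q^2)$. For a dominant shift, the fraction of wrong weights on separated data is $\Delta$ up to a small error, and the same fraction can appear as test error. The conditional extension in ZHMC therefore cannot be made unconditional.

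Our results concern binary labels, the squared loss, full-batch updates and bounded horizons in $\eta t$. The distribution in Theorem 3 is a worst-case construction whose support grows with $m$. We make no claim about networks that learn features.

## A Previous Studies

### A.1 Theoretical Works for Reweighting

**Wide networks.** ZHMC is the closest work. The setting and the early-phase argument are theirs. We reprove that phase in our notation and do not use their filtering-phase result. Zhai et al. (2023) show that reweighting with positive limiting weights reproduces empirical risk minimization. In Theorem 3, meta-reweighting does strictly worse than that baseline.

**Failures of joint updates.** Ivanova and Ablin (2023) show that fast mirror-descent updates of the weights lead to sparse solutions. Du et al. (2026) prove that normalized weights concentrate on one sample when gradient alignments are held fixed. Das et al. (2026) give a quadratic example in which a one-step look-ahead selects the wrong training domain. In our setting the weights are unnormalized and are initially driven to exactly the right values. To our knowledge, the mirror law, the imbalance threshold and the test-error separation are new.

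### A.2 Noisy Labels, Imbalance and Tools

**Imbalance.** The tension between removing noise and correcting imbalance is well recognized (Song et al., 2020). It has been studied empirically for meta-learned weights (Zhang and Pfister, 2021).

**Tools.** The kernel limit is standard (Jacot et al., 2018), and large outlying NTK eigenvalues are well known (Karakida et al., 2019). Our reduction to flows is the usual compactness argument for discontinuous systems (Filippov, 1988). At $s=0$, program (4) becomes, after a change of variables, the rank-score program dual to a sample quantile (Gutenbrunner and Jurečková, 1992).

## B Proof of Theorem 1

### B.1 The Kernel

*Proof of Lemma 1.* Since $A^L=0$, only the output layer has a nonzero gradient at initialization. The initial kernel is thus $1+\langle x^L,x'^L\rangle/\widetilde d$. The law of large numbers, applied conditionally layer by layer, gives the limit $K=\Sigma_{L+1}$, where
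$$\Sigma_1(x,x')=1+\langle x,x'\rangle/d,\qquad\Sigma_{l+1}(x,x')=1+\mathbb E[\sigma(U)\sigma(U')].$$
Here $(U,U')$ is centered Gaussian with covariance $\Sigma_l$ on $(x,x')$. The variance $v_l=\Sigma_l(x,x)$ is the same for all unit inputs.

Let $\widehat\sigma_k$ be the normalized Hermite coefficients of $\sigma(\sqrt{v_l}\,\cdot)$. Then
$$\Sigma_{l+1}=1+\sum_{k\ge0}\widehat\sigma_k^2(\Sigma_l/v_l)^k.$$
We have $\Sigma_1\ge0$, and $\widehat\sigma_k\ne0$ for some $k\ge1$. Part 1 follows by induction.

Put $E_l=2(v_l-\Sigma_l(x,x'))=\mathbb E(U-U')^2$. Then $E_1=2(1-\langle x,x'\rangle)/d\le4/d$ and
$$E_{l+1}=\mathbb E(\sigma(U)-\sigma(U'))^2\le\Lambda^2E_l.$$
The range of $K$ therefore has length at most $2\Lambda^{2L}/d$. Taking $\mu$ to be its midpoint proves part 2.

For part 3, let $x\ne x'$. The Gaussians $X=(U+U')/2$ and $Y=U-U'$ are independent, and $\sigma(U)-\sigma(U')=Y\sigma'(X)+O(Y^2)$. As $d\to\infty$, we have $E_l\to0$, and $v_l$ tends to some $v_l^\infty\ge1$. Hence
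$$E_{l+1}/E_l\to\mathbb E\,\sigma'\big(\sqrt{v_l^\infty}Z\big)^2>0,\qquad Z\sim\mathcal N(0,1).$$
Let $c_\sigma$ be the product of these $L$ limits. ∎

### B.2 Reduction to Flows

**Lemma 2** (Zhai et al., 2023, Lemma 13; restated as Lemma 3 in ZHMC)**.** There is $M>0$ with the following property. For every $C_0,\delta>0$ and all sufficiently large $\widetilde d$, with probability at least $1-\delta$,
$$\|\nabla_\theta f_\theta(x)\|\le M,\qquad\|\nabla_\theta f_\theta(x)-\nabla_\theta f_{\theta'}(x)\|\le M\widetilde d^{-1/4}\|\theta-\theta'\|$$
for all $\|x\|\le1$ and all $\theta,\theta'$ within distance $C_0$ of $\theta_0$.

**Lemma 3.** Fix $S,\varepsilon>0$ and a finite set of inputs containing the data. In the NTK limit there is a flow such that, whenever $s=n\eta t\le S$, each of the following is at most $\varepsilon$:
$$|f_{\theta_t}(x)-f(x,s)|,\qquad\Big|n\eta\sum_{t'=1}^tw_{t'}^i-\int_0^sw_i\Big|,\qquad\big|-\alpha\,\partial_i\mathcal L_{\rm val}(w_t)-\beta r_i(s)g_i(s)\big|.$$

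*Proof.* Take $n\eta\le1$ and $C_0=(S+2)Me^{M^2S}$. Put $H_t=1+\max_x|f_{\theta_t}(x)|$. Inside the ball of Lemma 2, a real or pseudo step has length at most $n\eta MH_t$, and $H_{t+1}\le(1+n\eta M^2)H_t$. By induction, for $n\eta t\le S$ we have $H_t\le e^{M^2S}$, and both $\theta_{t+1}$ and $\widehat\theta_{t+1}(w_t)$ lie in the ball.

Fix $\iota>0$. By Lemmas 1 and 2, in the NTK limit every inner product $\langle\nabla f_\theta(x),\nabla f_{\theta'}(x')\rangle$ with $\theta,\theta'$ in the ball is within $\iota$ of $K(x,x')$. The mean value theorem gives
$$f_{\theta_{t+1}}(x)-f_{\theta_t}(x)=n\eta\Big(\frac1n\sum_iw_{t+1}^ir_i(\theta_t)K(x,x_i)+O(\iota)\Big).\tag{5}$$
With $\widehat\theta=\widehat\theta_{t+1}(w_t)$, the chain rule gives
$$\begin{aligned}-\alpha\,\partial_i\mathcal L_{\rm val}(w_t)&=\frac\beta m\,r_i(\theta_t)\sum_j\langle\nabla f_{\theta_t}(x_i),\nabla f_{\widehat\theta}(x_j^v)\rangle\,r_j^v(\widehat\theta)\\&=\beta\big(r_i(\theta_t)g_i(\theta_t)+O(\iota+\eta)\big).\end{aligned}\tag{6}$$

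Consider any sequence of trajectories satisfying these bounds with $\eta,\iota\to0$. Interpolate predictions linearly and weights by step functions. Along a subsequence, the predictions converge uniformly by Arzelà–Ascoli, and the weights converge weakly in $L^2$. Summing (5) and passing to the limit gives the first equation in (2).

Suppose the limit has $r_ig_i>0$ on a compact interval. By (6), the increments of $w^i$ on that interval are eventually bounded below by a positive constant. The weight therefore reaches one within $O(1)$ steps, which is $o(1)$ time, and stays there. Its weak limit is one on the interval. The case $r_ig_i<0$ is symmetric, so the limit is a flow.

Along the subsequence, all three quantities in the lemma tend to zero uniformly. If the conclusion failed for arbitrarily small $\eta$ and $\iota$, we would obtain a sequence with no such subsequence. ∎

We will repeatedly use the following consequence. If $r_ig_i$ has a fixed sign and is bounded away from zero on an interval, uniformly over flows, then the discrete weight reaches the corresponding endpoint within $O(1)$ steps and stays there for the rest of the interval.

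### B.3 Early Phase

Since the clean subset is balanced,
$$r_i(0)g_i(0)=\frac{y_i}m\sum_j\big(K(x_i,x_j^v)-\mu_0\big)y_j^v.$$
Under Assumption 2, this has sign $y_iy_i^*$ and magnitude greater than $\gamma$. The first $T_1$ steps take time $O(\eta)$. By (6), each of their increments has this sign and magnitude at least $\beta\gamma/2$. Hence $w_{T_1}=w^*$. This argument does not require $\rho$ to be small.

### B.4 Mirror Phase

**Lemma 4.** If $|K-\mu|\le\Gamma<\mu$, every flow satisfies $|g_i+\mu\bar f|\le\Gamma$ and $|\bar f|\le\Gamma/\mu$ at all times.

*Proof.* By (2), $\dot V=-\sum_i\omega_iw_ir_ig_i\le0$. Thus $V\le\frac12$ and $\frac1m\sum_j|r_j^v|\le1$. The mean of $r^v$ is $-\bar f$, which gives the first bound.

If $\bar f>\Gamma/\mu$, then every $g_i$ is negative, so every $w_ir_i$ is nonpositive. Since $K>0$, no prediction increases at such times. Therefore $\bar f$ cannot exceed $\Gamma/\mu$. The lower bound is symmetric. ∎

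Put $s_2=n\eta T_2$ and $s_3=n\eta T_3$. Note that $s_2/s_3=128\rho^2/\xi^2\le\frac12$. Fix any flow on $[0,s_3]$, and let $\|f\|_\infty$ be its maximum absolute value over the data.

**Predictions and score differences move little.** The constant $\mu$ cancels in the derivative of $f(x)-\bar f$, so this derivative has magnitude at most $2\Gamma(1+\|f\|_\infty)$. As long as $\|f\|_\infty\le1$, Lemma 4 gives
$$\|f\|_\infty\le\rho+4\Gamma s\le\frac\xi{16}+\frac\xi8<\frac\xi4.\tag{7}$$
By continuity, (7) holds on all of $[0,s_3]$. Every residual therefore has the sign of its label and magnitude in $[\frac34,\frac54]$. Moreover,
$$\big|g_l-g_i-\Gamma(h_l-h_i)\big|\le2\Gamma\|f\|_\infty\le\Gamma\xi/2.\tag{8}$$
Lemma 4 also gives $|g_i|\le2\Gamma$, so $|\dot V|\le\frac52\Gamma$. Hence $V\ge\frac12-10\rho^2/\xi$ on $[0,s_2]$, and Lemma 3 gives the stated bound on the clean loss.

**Label imbalance moves all scores.** Define $\chi_l=w_ly_l+\mathbf 1\{y_l=-1\}\in[0,1]$. By (2), $\chi_l=1$ when $g_l>0$, and $\chi_l=0$ when $g_l<0$. The imbalance of the retained labels is
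$$B:=\frac1n\sum_lw_ly_l=\frac1n\sum_l\chi_l-\nu.\tag{9}$$
Substituting $r_l=y_l-f(x_l)$ into (2), we find that every data point satisfies
$$|\dot f(x)-\mu B|\le\Gamma+(\mu+\Gamma)\frac\xi4\le\frac{21}{64}\mu\xi<\frac{\mu\xi}3.\tag{10}$$
Now $\dot g_i=-\frac1m\sum_jK(x_i,x_j^v)\dot f(x_j^v)$ and $K\ge\frac{15}{16}\mu$. For all $i$ and almost every $s$, it follows that
$$B\ge\xi\ \Rightarrow\ \dot g_i\le-\mu^2\xi/2,\qquad B\le-\xi\ \Rightarrow\ \dot g_i\ge\mu^2\xi/2.\tag{11}$$

**Locating the cut.** Let $i$ be low. Whenever $g_i>-\Gamma\xi/2$, inequality (8) shows that at least $(\nu+\xi)n$ samples have $g_l>0$. Then $B\ge\xi$ by (9), and $g_i$ decreases at rate at least $\mu^2\xi/2$ by (11).

Since $g_i(0)\le\Gamma$, we obtain $g_i\le-\Gamma\xi/2$ by the time
$$\frac{3\Gamma}{\mu^2\xi}=\frac34s_2.$$
The same differential inequality keeps it there until $s_3$. Symmetrically, every high sample has $g_i\ge\Gamma\xi/2$ on $[\frac34s_2,s_3]$.

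In both cases $|r_ig_i|\ge\frac38\Gamma\xi$ on this interval. Since $T_2/4\to\infty$ as $\eta\to0$, Lemma 3 shows that the discrete weights reach the claimed values before $T_2$ and keep them until $T_3$.

### B.5 Number of Errors

The ideal weights correspond to $\chi_l=\mathbf 1\{y_l^*=+1\}$. By (1) and (9),
$$\frac1n\|w-w^*\|_1=\frac1n\sum_l\big|\chi_l-\mathbf 1\{y_l^*=+1\}\big|\ge\Delta-B.\tag{12}$$
Equality holds if $\chi$ vanishes on the negative class. Average (10) over the clean subset and over $[s_2,s_3]$. Using $|\bar f|\le\rho$ and $s_3-s_2\ge\xi/(64\Gamma)$, we get
$$\Big|\frac1{s_3-s_2}\int_{s_2}^{s_3}B\Big|\le\frac\xi3+\frac{2\rho}{\mu(s_3-s_2)}\le\frac\xi3+\frac{128\rho^2}\xi\le\frac{5\xi}6.\tag{13}$$
The time average of the left side of (12) is thus at least $\Delta-5\xi/6$.

Now suppose that Assumption 2 holds and $\Delta\ge\xi$. For $i$ in the positive class and $l$ in the negative class, (7) gives
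$$g_i-g_l\ge\frac{2\gamma}m\sum_j|r_j^v|>\gamma.$$
If a negative-class score exceeds $-\gamma$, then all positive-class scores are positive. In that case $B\ge\pi_+-\nu=\Delta\ge\xi$, so all scores decrease by (11). Negative-class scores start below $-\gamma$, and hence never exceed it. Thus (12) is an equality, and (13) bounds its time average by $\Delta+5\xi/6$.

Finally, $\|w-w^*\|_1$ is affine on $[0,1]^n$. The second estimate of Lemma 3 therefore transfers both bounds to the algorithm, with an additional error of at most $\xi/6$. ∎

## C Proof of Theorem 2

Rescale time so that $K(z_+,z_+)=1$.

**The perfectly filtered trajectory.** Place all inputs at their centers and train with the weights $w^*$. The predictions on the two classes are $f_\pm^\circ=\pm(1-R_\pm)$, where $R_\pm(0)=1$ and
$$\dot R_+=-c_+R_++qc_-R_-,\qquad\dot R_-=qc_+R_+-c_-R_-.$$
Both $R_\pm$ stay positive. Their sum has derivative $-(1-q)(c_+R_++c_-R_-)$, so it decreases from $2$ to $0$. In particular, $|f_\pm^\circ|<1$ at all finite times. The scores along this trajectory are
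$$g_+^\circ=\tfrac12(R_+-qR_-),\qquad g_-^\circ=\tfrac12(qR_+-R_-).$$
The ratio $u=R_+/R_-$ solves
$$\dot u=P(u):=qc_-+(c_--c_+)u-qc_+u^2,\qquad u(0)=1.$$
Since $P(0)>0\ge P(1)$, the ratio converges monotonically to the unique positive root $u_\infty\le1$. It does not reach this root in finite time unless $u_\infty=1$. Hence $g_-^\circ<0$ always. Also,
$$P(q)=q\big(2c_--(1+q^2)c_+\big).$$
In case 1 we have $u_\infty\ge q$, so $g_+^\circ>0$ at all finite times. In case 2 we have $u_\infty<q$, so $g_+^\circ<0$ at all sufficiently large times.

**Comparison.** Take any flow on a $\zeta$-clustered dataset, and put $W(s)=\int_0^s\frac1n\|w-w^*\|_1$. Let $\zeta'$ bound the deviation of the kernel entries from $1$ and $q$. By Lemma 1, we may take $\zeta'\to0$ as $\zeta\to0$. Subtracting the two systems gives
$$\|\dot f-\dot f^\circ\|_\infty\le\|f-f^\circ\|_\infty+2\zeta'+2\dot W,\qquad\|g-g^\circ\|_\infty\le\|f-f^\circ\|_\infty+2\zeta'.$$
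By Grönwall's inequality, there is $C=C(S)$ such that
$$\|f-f^\circ\|_\infty+\|g-g^\circ\|_\infty\le C\big(\zeta'+W(s)\big)\qquad(s\le S).\tag{14}$$

**Case 1.** Choose $S$ with $R_\pm(S)<\varepsilon/3$. Choose $\vartheta\in(0,\varepsilon/3)$ such that $|f_\pm^\circ|\le1-2\vartheta$ and $\pm g_\pm^\circ\ge2\vartheta$ on $[0,S]$. Take $C\zeta'<\vartheta$.

If $W(s)=0$, then (14) shows that each $r_ig_i$ has sign $y_iy_i^*$ and magnitude at least $\vartheta^2$ at time $s$. By continuity, $W$ stays zero for a further interval. Hence $W=0$ on $[0,S]$, and Lemma 3 gives the claim.

**Case 2.** Choose $S\ge1$ and $\vartheta>0$ such that $|f_\pm^\circ|\le1-2\vartheta$ and $g_-^\circ\le-2\vartheta$ on $[0,S]$, and $g_+^\circ\le-2\vartheta$ on $[S-1,S]$. Take $C\zeta'\le\vartheta/2$, and put
$$W_0=\min\Big\{\frac\vartheta{2C},\frac{c_+}2\Big\},\qquad\vartheta_0=\min\Big\{\frac\vartheta2,\frac{W_0}{2S}\Big\}.$$
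While $W\le W_0$, the deviation in (14) is at most $\vartheta$. If $W(S)\le W_0$, all clean positive samples would have weight zero on $[S-1,S]$. This would give $W(S)\ge c_+$, a contradiction.

Hence $W(s')=W_0$ for some $s'\le S$, and $y_j^vr_j^v\ge\vartheta$ on $[0,s']$. Apply Lemma 3. The first $T_1$ steps contribute only $O(\eta)$ to $W$, so a later step before time $s'$ has $\frac1n\|w_t-w^*\|_1\ge\vartheta_0$.

For the last assertion, let $i$ be the displaced sample. It contributes at most $S/n<W_0$ to $W$. Some other sample $l$ must therefore have a wrong weight on a subset of $[0,s']$ of positive measure. Negative-class scores are negative on $[0,s']$, so $l$ is in the positive class and $g_l\le0$ at some time in this interval. By Lemma 1,
$$\gamma':=\min\{1-K(x_i,z_+),\ K(x_i,z_-)-q\}>0.$$
At that time $g_i\le g_l-\gamma'\vartheta$, so $r_ig_i\ge\gamma'\vartheta^2$. Flows are uniformly Lipschitz, and $r_ig_i$ starts negative. Thus $r_ig_i\ge\gamma'\vartheta^2/2$ on a preceding interval whose length is bounded below. By Lemma 3, $w_t^i$ reaches one during that interval. ∎

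## D Proof of Proposition 1

Choose $\Gamma$ with $|G_k|\le\Gamma$ for all $k$. For large $k$, Lemma 4 gives $|\bar f_k|\le\Gamma/\mu_k$. The derivative of $f_k-\bar f_k$ is exactly the right side of (3), evaluated for the $k$-th flow. By Grönwall's inequality, the functions $f_k-\bar f_k$ are uniformly bounded and uniformly Lipschitz. This gives a convergent subsequence whose limit satisfies (3).

**Feasibility.** Let $F_k=\sum_i\omega_iw_ir_i$ along the $k$-th flow. Then
$$\frac d{ds}\bar f_k=\mu_kF_k+O(1).\tag{15}$$
The integral of $F_k$ over any interval therefore tends to zero. Hence the limit satisfies the constraint in (4) almost everywhere.

**Optimality.** Put $\tau_k=\mu_k\bar f_k\in[-\Gamma,\Gamma]$, so that $g_i=\widetilde g_i-\tau_k$ along the $k$-th flow. Multiplying (15) by $\bar f_k$ and integrating gives
$$\int_0^S\tau_kF_k=\tfrac12\bar f_k(S)^2+O(1/\mu_k)\to0.$$
Define
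$$\Psi=\min_{|\tau|\le\Gamma}\sum_i\omega_i\big(r_i(\widetilde g_i-\tau)\big)_+,$$
and let $\Psi_k$ be the same expression for the $k$-th flow. Then $\Psi_k\to\Psi$ uniformly. Rule (2) says that $w_ir_ig_i=(r_ig_i)_+$. Along the $k$-th flow, it follows that
$$\sum_i\omega_iw_ir_i\widetilde g_i\ge\Psi_k+\tau_kF_k.$$
Integrating and passing to the limit gives $\int_0^S\sum_i\omega_iw_ir_i\widetilde g_i\ge\int_0^S\Psi$.

On the other hand, let $\tau$ attain the minimum in $\Psi$. Every feasible $w'$ satisfies
$$\sum_i\omega_iw_i'r_i\widetilde g_i=\sum_i\omega_iw_i'r_i(\widetilde g_i-\tau)\le\Psi.$$
The limiting weights must therefore attain equality for almost every $s$, which proves (4). The last inequality holds term by term, so equality in each term gives the threshold rule. ∎

## E Proof of Theorem 3

### E.1 Construction

The support consists of $k_+$ positive *sites* of probability $\lambda=\pi_+/k_+$ each, and $k_-$ negative sites of probability $\pi_-/k_-$ each. Since $\Delta<\pi_+$, we can choose $k_+$ so that
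$$\lambda\le\varepsilon,\qquad\lambda(m/2+2)\le\pi_+-\Delta.\tag{16}$$
Choose $k_-$ with $c_-/k_-<\lambda p_+$, and define $\kappa>0$ by
$$c_-/k_-+4\kappa c_-=\lambda p_+.\tag{17}$$
Assign $a_j=-1$ to each negative site. Assign distinct numbers $a_j\in[1,1+\zeta]$ to the positive sites. The parameter $\zeta\in(0,1]$ is fixed below, and is small enough that $1+\kappa-\kappa a_j^2\ge\frac12$. With orthonormal vectors $e_0,e_1,\dots$, site $j$ is the unit vector
$$z_j=\frac{\sqrt\kappa\,a_je_0+\sqrt{1+\kappa-\kappa a_j^2}\;e_j}{\sqrt{1+\kappa}}.$$
Each site thus has a shared class feature and a feature of its own. Define
$$G_{jl}=\frac{2(1+\kappa)}\lambda\langle z_j,z_l\rangle=\frac2\lambda\Big(\kappa a_ja_l+(1+\kappa-\kappa a_j^2)\mathbf 1\{j=l\}\Big),\qquad c=\frac{c_\sigma\lambda}{2(1+\kappa)}.$$
By Lemma 1, as $d\to\infty$,
$$(d/c)K=\mu_d+G+o(1),\qquad\mu_d\to\infty.\tag{18}$$
This rescaling corresponds to the time $s=c\,n\eta t/d$. We have $G_{jl}\ge2\kappa/\lambda$ within classes and $G_{jl}\le-2\kappa/\lambda$ between them. For large $d$, this gives Assumption 2, and Appendix B.3 proves part 1.

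Samples with the same input and label can be merged by adding their masses and averaging their weights. This preserves (2). Let $\omega_j^\pm$ be the population mass of the observed label $\pm1$ at site $j$. We first study the limits in Proposition 1 for these masses.

Write $f_j=f(z_j)$, and let $\phi_j$ be the sum of $\omega wr$ over the two labels at site $j$. When $|f_j|<1$, we have
$$\underline\phi_j:=-\omega_j^-(1+f_j)\ \le\ \phi_j\ \le\ \overline\phi_j:=\omega_j^+(1-f_j).$$
Proposition 1 gives $\sum_j\phi_j=0$. It also gives $\phi_j=\overline\phi_j$ when the score of site $j$ is above $\tau$, and $\phi_j=\underline\phi_j$ when it is below. Equation (3) reads $\dot f=\Pi G\phi$, where $\Pi$ subtracts the mean over the clean subset.

Fix the clean subset, and call a site *covered* if it appears there. List the covered positive sites first, then the other positive sites by decreasing $a_j$, and then the negative sites.

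Call $\phi$ *ordered* if it lies within the bounds above, sums to zero, and equals $\overline\phi$ before some index and $\underline\phi$ after it. An ordered vector is determined by $f$:
$$\phi_j=\Phi_j(f):=\operatorname{clip}_{[\underline\phi_j,\overline\phi_j]}\Big(-\sum_{l<j}\overline\phi_l-\sum_{l>j}\underline\phi_l\Big).\tag{19}$$
Indeed, the argument of the clip minus $\phi_j$ equals
$$\sum_{l<j}(\phi_l-\overline\phi_l)+\sum_{l>j}(\phi_l-\underline\phi_l).$$
This is nonnegative before the distinguished index, zero at it, and nonpositive after it. The map $\Phi$ is Lipschitz on $\{\|f\|_\infty\le1\}$.

### E.2 An Exact Solution

Let $G^\circ$ be $G$ with each $a_j$ replaced by $y_j^*$. Let $\widehat y$ equal $+1$ on an initial segment of the list, take a value in $[-1,1]$ at the next site, and equal $-1$ afterwards. Choose the segment and the value so that
$$\lambda\sum_{j\text{ positive}}\frac{1-\widehat y_j}2=\Delta.\tag{20}$$
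By (16), at least $m/2+1$ sites have $\widehat y_j=1$. These include all covered positive sites and at least one uncovered site. Thus $\widehat y=y^*$ on the clean subset. Since $\lambda\le\varepsilon$, equation (20) gives the probabilities stated in the theorem.

Set $f^\circ=(1-e^{-s})\widehat y$ and
$$\phi_j^\circ=e^{-s}\begin{cases}\lambda\big(\frac{1+\widehat y_j}2-p_+\big),&j\text{ positive},\\[2pt]-c_-/k_-,&j\text{ negative}.\end{cases}$$
At $f^\circ$, this equals $\overline\phi_j$ where $\widehat y_j=1$, and $\underline\phi_j$ where $\widehat y_j=-1$. At the remaining site it lies between the two bounds, because $1\pm f_j^\circ\ge e^{-s}$.

By (20), the sum of $\phi_j^\circ$ over the positive sites is $e^{-s}(c_+-\Delta)=e^{-s}c_-$. The sum over the negative sites is $-e^{-s}c_-$. Hence $\phi^\circ$ is ordered, and $\phi^\circ=\Phi(f^\circ)$.

For every site, using (17) at the negative ones,
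$$(G^\circ\phi^\circ)_j=\frac2\lambda\big(2\kappa c_-e^{-s}y_j^*+\phi_j^\circ\big)=e^{-s}\widehat y_j+e^{-s}\Big(1-2p_++\frac{4\kappa c_-}\lambda\Big).$$
The last term does not depend on $j$, and $\widehat y$ has mean zero on the clean subset. Therefore
$$\dot f^\circ=e^{-s}\widehat y=\Pi G^\circ\Phi(f^\circ).\tag{21}$$

### E.3 Stability

Let $f$ be any limit from Proposition 1 for the matrix $G$. Put $\iota=\frac12e^{-S}\min\{\lambda,\Delta\}$. Consider the times before $\|f-f^\circ\|_\infty$ first exceeds $\iota$. At these times $\|f\|_\infty\le1-e^{-S}/2$. We show that $\phi$ is ordered at almost all of them.

**Order of the scores.** Let $m_j$ be the multiplicity of site $j$ in the clean subset. Then
$$\frac\lambda2\widetilde g_j=\kappa a_jQ+(1+\kappa-\kappa a_j^2)\frac{m_j}m(y_j^*-f_j),\qquad Q=\sum_l\frac{m_l}ma_l(y_l^*-f_l)\in(0,4].$$
Positive sites have positive scores, and negative sites have negative scores. The uncovered positive sites are strictly ranked by $a_j$. At a covered positive site, the second term is at least $e^{-S}/(4m)$. If $4\kappa\zeta<e^{-S}/(4m)$, every covered positive site therefore outranks every uncovered site.

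**Location of the threshold.** At $f^\circ$, we have
$$\sum_{\text{covered positive}}\overline\phi_j+\sum_{\text{all others}}\underline\phi_j\le-\lambda e^{-s},\qquad\sum_{\text{positive}}\overline\phi_j+\sum_{\text{negative}}\underline\phi_j\ge\Delta e^{-s}.\tag{22}$$
The first inequality follows from $\sum_j\phi_j^\circ=0$, because some uncovered site has $\phi_j^\circ=\overline\phi_j\ge\underline\phi_j+\lambda e^{-s}$. The second follows from $1-f_j^\circ\ge e^{-s}$.

Both sums in (22) are 1-Lipschitz in $\|f\|_\infty$, so they keep their strict signs at $f$. If $\tau$ were at or above the score of a covered positive site, the first would force $\sum_j\phi_j<0$. If $\tau$ were at or below the score of a negative site, the second would force $\sum_j\phi_j>0$.

Thus $\tau$ is strictly below all covered positive scores and strictly above all negative scores. The remaining sites are strictly ranked, so $\phi$ is ordered.

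**Comparison.** By (19), $\dot f=\Pi G\Phi(f)$. Since $G-G^\circ=O(\zeta)$, equation (21) and Grönwall's inequality give $\|f-f^\circ\|_\infty\le C\zeta$. There are only finitely many possible clean subsets, so one constant $C$, independent of $\zeta$, serves for all of them.

Fix $\zeta$ so that, in addition to the earlier conditions, $C\zeta<\min\{\iota,\varepsilon/3\}$. Then the distance never reaches $\iota$, and $\|f-f^\circ\|_\infty\le\varepsilon/3$ on all of $[0,S]$.

### E.4 Return to the Network

If $d$ is large enough and the empirical masses are close enough to $\omega_j^\pm$, every flow for the kernel (18) stays within $\varepsilon/2$ of $f^\circ$. Otherwise, Proposition 1 applied to a sequence of exceptions would give a limit contradicting Appendix E.3. By the law of large numbers, the condition on the masses holds with probability tending to one. Lemma 3 now proves part 2.

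For part 3, note that (5) holds for any weights in $[0,1]$. With all weights equal to one, the predictions converge on bounded time intervals to the solution of
$$\dot f=-K\Omega(f-\bar y).$$
Here $\Omega$ is the diagonal matrix of empirical site masses, and $\bar y_j$ is the mean observed label at site $j$. Since $G\succeq I/\lambda$, equation (18) shows that $K$ is positive definite on the sites for large $d$. Hence $f\to\bar y$.

Because $p_\pm<\frac12$, each $\bar y_j$ has the sign of $y_j^*$ once the empirical masses are close enough to their population values. After a finite time, unweighted training therefore classifies every site correctly. ∎

**Remark.** Repeated training inputs are only a convenience. The compactness argument of Lemma 3 also shows that flows for converging kernels have subsequences converging to flows for the limiting kernel. Parts 1 and 2 therefore persist under all sufficiently small perturbations of the training inputs, which can make those inputs distinct.
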